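# Tight Crossover Bounds Between Breadth-First Search and Restarting Random Walks on Irregular Trees and with Unknown Goal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Restarting random walks (RRW) overtake breadth-first search (BrFS) in expected runtime once there are enough goals. Platnick and Valenzano bounded this *crossover point* assuming a constant branching factor $b$ and a known upper bound on the goal level $d$. We remove both assumptions, keeping their model of unbiased walks and goals placed uniformly on one level. First, we determine the crossover point up to an absolute constant factor on every directed tree, for every walk depth between $d$ and the number of vertices above the goal level. On random trees with independent, bounded, non-constant branching and no dead ends, it is exponential in $d$, and we find its exact order for polynomial walk depths. Second, for constant branching and large $d$, we give a restart policy that has no information about $d$ and matches BrFS with $(b-1)(d+\log_b d+3)$ goals. No non-adaptive policy achieves this for all large $d$ with $3$ replaced by $-10$. The Luby policy needs a number of goals quadratic in $d$.

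## 1 Introduction

A greedy planner that reaches a plateau or local minimum has to look for an exit without help from its heuristic. The usual choices are *breadth-first search (BrFS)* and *restarting random walks (RRW)*. The number of exits, or goals, at which RRW becomes at least as fast as BrFS in expectation is called the *crossover point*.

Platnick and Valenzano (2024, Theorem 4.1) studied it on directed trees with constant branching factor $b\ge2$ and goals placed uniformly on level $d\ge2$. For unbiased walks of depth $t\ge\max(d,3)$, they showed that
$$(t-1)(b-1)+1 \tag{1}$$
goals are enough. They left open the comparison with the policy of Luby, Sinclair, and Zuckerman (1993), which needs no guess $t$. Platnick et al. (2026, Theorem 3.4) later stated a similar bound for arbitrary trees. We show in Section 4 that this extension fails when the goals stay fixed during the search.

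In this paper we keep the unbiased walks and uniform goals, and obtain upper and lower bounds without the other two assumptions.

1. **Arbitrary trees.** An explicit quantity determines the crossover point up to an absolute constant factor (Theorem 3.3). This holds on every directed tree, dead ends included, when $t\ge d$ is at most the number of vertices above the goal level. For $t=d$ it holds on every graph.
2. **Random trees.** Suppose the numbers of children are independent copies of a bounded, positive, non-constant random variable, and $t\geq d$ is polynomial in $d$. Then the crossover point is almost surely $\Theta(t^\theta\sqrt d\,\rho^{-d})$ for explicit $\theta,\rho\in(0,1)$ (Theorem 4.2).
3. **Unknown goal level.** For constant branching and large $d$, one policy that depends only on $b$ needs just $(b-1)(d+\log_b d+3)$ goals (Theorem 5.1). This is below (1) whenever the guess $t$ exceeds $d$ by at least $\log_b d+4$. Among non-adaptive policies that must work for all large $d$, only the constant $3$ can be improved (Theorem 5.2). We also find the asymptotic crossover point of the Luby policy on these trees (Theorem 5.3).

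We close with the implications of these bounds and their relation to earlier work.

## 2 Preliminaries

A search task consists of a directed graph with finite out-degrees, an initial vertex, and a goal set $A$. The *level* of a vertex is its distance from the initial vertex. A *dead end* is a vertex with no successor.

Fix a goal level $d\ge2$. Let $N\geq1$ be the number of vertices on level $d$, and let $M\ge d$ be the number on smaller levels. The set $A$ is a uniformly random $g$-subset of level $d$, where $1\le g\le N$. It is drawn once, before the search begins. Runtime is the number of goal tests, and its expectation is over both $A$ and the algorithm's choices.

### Breadth-First Search (BrFS)

BrFS tests vertices once each, in order of level. Its runtime $B$ satisfies
$$\mathbb E[B]=M+\frac{N+1}{g+1}$$
(Platnick and Valenzano 2024, Theorem 3.1). In particular,
$$M+1\le\mathbb E[B]\le M+N/g. \tag{2}$$
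We say that an algorithm *wins* if its expected runtime is at most $\mathbb E[B]$, and *loses* otherwise.

### Restarting Random Walks (RRW)

RRW tests the initial vertex once and then runs independent walks from it. Each step moves to a uniformly random successor and tests it. A walk ends at a goal, at a dead end, or at its depth limit. We write $R_t$ for the runtime when every limit equals $t\ge d$. Varying limits are treated in Section 5.

Call a task *single-pass* if a walk of at most $t$ steps can be on level $d$ only at step $d$. This holds on every directed tree, on every graph whose edges all lead from one level to the next, and on every graph when $t=d$.

For $v$ on level $k$, let $p_v$ be the probability that a walk in the goal-free graph is at $v$ after $k$ steps. Sums over $v$ run over level $d$ unless stated otherwise. In a single-pass task, a walk succeeds with probability $p(A)=\sum_{v\in A}p_v$. The expected number of walks is therefore
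$$y(g)=\mathbb E[1/p(A)].$$
Finally, $L\le t$ denotes the expected length of a walk with limit $t$ in the goal-free graph.

## 3 General Expected Runtime Analysis

We first express the runtime of RRW through $y$ and show that the two algorithms change places at most once.

**Lemma 3.1.** *In a single-pass task,*
$$1+Ly(g)-(t-d)\le\mathbb E[R_t]\le1+Ly(g). \tag{3}$$
*Without dead ends, $L=t$ and the left inequality is an equality. Moreover, $g\,y(g)$ is non-increasing in $g$, and if RRW wins with $g$ goals then it wins with any larger number.*

*Proof.* Let $L_A$ be the expected length of one walk when the goal set is $A$. Wald's identity gives $\mathbb E[R_t\mid A]=1+L_A/p(A)$. Hitting a goal shortens a walk by at most $t-d$ steps, and by exactly that many without dead ends. Thus $L-(t-d)p(A)\le L_A\le L$, which gives (3) and the equality case.

Let $\bar p(A)=p(A)/|A|$. If $|A'|=g+1$, then $\bar p(A')$ is the average of $\bar p(A)$ over the $g$-subsets $A\subset A'$, and $L_{A'}\le L_A$ for each of them. By convexity of $1/x$, both
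$$g\,y(g)=\mathbb E[1/\bar p(A)]\quad\text{and}\quad g(\mathbb E[R_t]-1)=\mathbb E[L_A/\bar p(A)]$$
are non-increasing. The last claim follows because $g(\mathbb E[B]-1)=g(M-1)+(N+1)g/(g+1)$ is increasing. ∎

We define the crossover point $g^*_t$ as the least $g$ with which RRW wins, or $N+1$ if there is none. To locate it, set
$$K=4M/L.$$
This is four times the number of walks that cost as much as searching the levels above the goals.

**Lemma 3.2.** *Consider a single-pass task with $d\le t\le M$. If $y(g)\le K/4$, then RRW wins. If RRW wins, then $y(g)\le K$.*

*Proof.* The first claim follows from (2) and (3). For the second, let $p_{\rm tot}=\sum_vp_v$. Jensen's inequality gives $y(g)\ge N/(gp_{\rm tot})$. Also $L\ge dp_{\rm tot}\ge2p_{\rm tot}$, so $N/g\le Ly(g)/2$. By (2) and (3), a win then implies $Ly(g)/2\le M+t\le2M$. ∎

Now define
$$U(\lambda)=\sum_v e^{-\lambda p_v},\qquad
\Gamma=\sup_{x>1}\ \min\left\{U(xK),\ \frac{\ln x}{\ln\bigl(N/U(xK)\bigr)}\right\}.$$
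Here $U(\lambda)$ is the expected number of level-$d$ vertices missed by a Poisson number of walks with mean $\lambda$. It decreases continuously and strictly from $N$ to $0$. The quantity $\Gamma$ does not involve the goal set, and the next theorem shows that $g^*_t=\Theta(1+\Gamma)$ with absolute constants.

**Theorem 3.3.** *In every single-pass task with $d\le t\le M$,*
$$\Gamma/2\ \le\ g^*_t\ \le\ 8\lceil3\Gamma\rceil.$$

*Proof.* Let $\varphi(\lambda)=U(\lambda)/N$ and $F_g(\lambda)=\mathbb E[e^{-\lambda p(A)}]$, so that $y(g)=\int_0^\infty F_g(\lambda)\,d\lambda$. We use two estimates:
$$F_g(\lambda)\le\varphi(\lambda)^g, \tag{4}$$
$$F_g(\lambda)\ge\varphi(\lambda)^{2g}\quad\text{if }g\le U(\lambda)/2. \tag{5}$$
Line 4 is Maclaurin's inequality: the average product of $g$ out of $N$ non-negative numbers is at most the $g$-th power of their mean. For Line 5, draw the goals one at a time. Each factor $e^{-\lambda p_v}$ is at most $1$. After $i<g$ draws, the next factor therefore has conditional mean at least
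$$\frac{U-i}{N-i}\ge\frac{U/2}{N-U/2}=\frac{\varphi}{2-\varphi}\ge\varphi^2.$$

For the lower bound, suppose $g<\Gamma/2$. Then some $x>1$ satisfies $2g<U(xK)$ and $\varphi(xK)^{2g}>1/x$. Since $F_g$ is decreasing, (5) gives $y(g)\ge xK\,F_g(xK)>K$. So RRW loses by Lemma 3.2.

For the upper bound, let $h=\lceil3\Gamma\rceil$. We may assume $8h\le N$, since $g^*_t\le N+1$. As $0<\Gamma\le U(K)$, there is an $x_0\ge1$ with $U(x_0K)=\Gamma$. For $1<x<x_0$ we have $U(xK)>\Gamma$, so the second entry of the minimum is at most $\Gamma$. That is, $\varphi(xK)^\Gamma\le1/x$. By (4) and continuity,
$$F_h(xK)\le x^{-3}\qquad(1\le x\le x_0). \tag{6}$$

To handle larger $x$, apply the inequality of arithmetic and geometric means to any $h$-subset $A$:
$$e^{-x_0Kp(A)/h}\le\frac1h\sum_{v\in A}e^{-x_0Kp_v}\le\frac\Gamma h\le\frac13.$$
Hence $1/p(A)\le x_0K$ for every such $A$, and
$$\int_{x_0K}^\infty F_h(\lambda)\,d\lambda=\mathbb E\left[\frac{e^{-x_0Kp(A)}}{p(A)}\right]\le x_0K\,F_h(x_0K)\le Kx_0^{-2}.$$
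Using $F_h\le1$ on $[0,K]$ and (6) on $[K,x_0K]$, we get
$$y(h)\le K\left(1+\tfrac12(1-x_0^{-2})+x_0^{-2}\right)\le2K.$$
Lemma 3.1 now gives $y(8h)\le K/4$, so RRW wins with $8h$ goals by Lemma 3.2. ∎

## 4 Comparing BrFS and RRW on Trees

We now evaluate Theorem 3.3 on trees in which every vertex has between $1$ and $\Delta$ children, where $\Delta\ge2$. For $d\le t\le M$ we have $K=4M/t\ge4$. Let $\psi(\lambda)=1-U(\lambda)/N$ be the expected fraction of the goal level that the walks cover. Two facts will be used repeatedly:
$$\psi\le\ln(N/U),\qquad\text{and}\qquad\ln(N/U)\le2\psi\ \text{ if }\psi\le1/2, \tag{7}$$
$$U(xK)\le1\quad\text{if }x\ge\Delta^{2d}. \tag{8}$$
Line 8 holds because $p_v\ge\Delta^{-d}$ and $N\le\Delta^d$, so that $U(xK)\le Ne^{-N}$.

Our first consequence extends (1), up to a constant, to irregular trees. It involves the *overlap*
$$\omega=\sum_v\min(p_v,1/N)$$
between the distribution of a walk on level $d$ and the uniform distribution. Constant branching gives $\omega=1$.

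**Corollary 4.1.** *If every vertex of a directed tree has between $1$ and $\Delta$ children and $d\le t\le M$, then*
$$\frac1{44\,\omega}\le g^*_t\le\frac{50\,t\Delta}{\omega}.$$

*Proof.* Since $\frac12\min(1,z)\le1-e^{-z}\le\min(1,z)$ for $z\ge0$,
$$\tfrac12\min(1,\lambda/N)\,\omega\le\psi(\lambda)\le\max(1,\lambda/N)\,\omega.$$
Also $N\le\Delta M$ and $M\le dN$, so $N/K\le t\Delta$ and $K\le4N$.

For $1<x\le\Delta^{2d}$ we have $\ln x\le2d\ln\Delta\le t\Delta$, and so
$$\frac{\ln x}{\psi(xK)}\le\frac2\omega\max\left(\ln x,\ \frac NK\cdot\frac{\ln x}x\right)\le\frac{2t\Delta}\omega.$$
By (7) and (8), $\Gamma\le2t\Delta/\omega$. The upper bound follows from Theorem 3.3 since $t\Delta/\omega\ge4$.

The lower bound is trivial unless $\omega\le1/22$. In that case $\psi(eK)\le11\omega\le1/2$. Some $p_v$ is at least $1/N$, so $\omega\ge1/N$ and $U(eK)\ge N/2\ge1/(2\omega)$. Taking $x=e$ and using (7) gives $\Gamma\ge1/(22\omega)$. ∎

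For constant branching, the bound (1) is usually exact. Let $h=(t-1)(b-1)$ with $t\ge\max(d,3)$, and suppose $b^d\ge(t-d)h(h+1)$. Here $y(g)=b^d/g$, so at $g=h$,
$$\mathbb E[B]-\mathbb E[R_t]=t-d-1-\frac1{b-1}+\frac1{h+1}-\frac{b^d}{h(h+1)}<0.$$
Lemma 3.1 and (1) then give $g^*_t=h+1$.

On irregular trees, the sizes of the levels are not enough to predict the winner. Platnick et al. (2026, Theorem 3.4) state that RRW wins on any tree if $tN/(p_{\rm tot}M)\le g<N$, where $p_{\rm tot}=\sum_vp_v$. Their argument uses the mean success probability $gp_{\rm tot}/N$, which amounts to replacing $\mathbb E[1/p(A)]$ by $1/\mathbb E[p(A)]$. This is valid when all $p_v$ are equal, but not in general.

For a counterexample, let the root have $19$ children. Give one of them $182$ children and the others one child each. With $t=d=2$ we have $M=20$ and $N=200$, so $g=20$ meets the stated condition, and $\mathbb E[B]<30$. With probability at least $(163/181)^{20}>0.12$, all goals fall among the $182$ siblings. In that event $1/p(A)=172.9$. Hence $\mathbb E[R_2]=1+2y(20)>42$.

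The next theorem shows that the discrepancy is exponential on random trees. In a *Galton–Watson tree*, the numbers of children are independent copies of a random variable $\xi$. Assume that $\xi$ is non-constant with values in $\{1,\dots,\Delta\}$, and let $m=\mathbb E[\xi]>1$. The function $u\mapsto\mathbb E[(\xi/m)^{1-u}]$ is strictly convex and equals $1$ at $u=0$ and $u=1$. Let $\theta\in(0,1)$ be its minimizer and $\rho<1$ its minimum. Thus $-\ln\rho$ is the Chernoff information between $\xi$ and its size-biased version.

**Theorem 4.2.** *Let $\xi$ be non-constant with values in $\{1,\dots,\Delta\}$, and let $t=t(d)\ge d$ be bounded by a polynomial in $d$. For almost every Galton–Watson tree,*
$$g^*_t=\Theta\left(t^\theta\sqrt d\,\rho^{-d}\right)\qquad\text{as }d\to\infty.$$
*Expected runtimes are computed with the tree fixed, and the implied constants may depend on the tree.*

*Proof.* We estimate $\psi$ and then evaluate $\Gamma$. The first part follows the martingale method of Biggins (1992), which Bertoin (2008) and Iksanov and Mallein (2022) applied to occupancy counts. We prove the form we need. Until Line 11, probabilities refer to the random tree.

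Let $\Lambda=\mathbb E[\xi^{1-\theta}]=m^{1-\theta}\rho$, and note that $\Lambda>1$. Write $V_k$ for level $k$. For $v\in V_k$, set
$$w_v=p_v^\theta\Lambda^{-k},\qquad X_v=\ln(m^kp_v),\qquad W_k=\sum_{v\in V_k}w_v.$$
If $v$ has $\xi_v$ children, their total weight is $w_v\xi_v^{1-\theta}/\Lambda$. So $W_k$ is a martingale with mean $1$. Since $w_v\le\Lambda^{-k}$,
$$\mathbb E[(W_{k+1}-W_k)^2]\le\Delta^2\,\mathbb E\Bigl[\sum_{v\in V_k}w_v^2\Bigr]\le\Delta^2\Lambda^{-k}.$$
Therefore $C_0=\sup_k\mathbb E[W_k^2]$ is finite, and $W_k$ converges almost surely to a limit $W$ with mean $1$. Splitting at the root shows that $q=\mathbb P[W=0]<1$ satisfies $q=\mathbb E[q^\xi]$. As $\xi\ge1$ is non-constant, this forces $q=0$. The same argument with $0$ in place of $\theta$ and $m$ in place of $\Lambda$ shows that $|V_k|/m^k$ has a positive finite limit. Hence, almost surely,
$$N=\Theta(m^d),\qquad M=\Theta(m^d),\qquad K=\Theta(m^d/t).$$
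In particular, $t\le M$ for large $d$.

Let $S_n$ be a sum of $n$ independent steps, each equal to $\ln(m/j)$ with probability $\mathbb P[\xi=j]\,j^{1-\theta}/\Lambda$. The steps are bounded and non-constant, and the first-order condition for $\theta$ says that they have mean zero. By induction on $n$, every function $f$ satisfies
$$\mathbb E\Bigl[\sum_{v\in V_n}w_vf(X_v)\Bigr]=\mathbb E[f(S_n)]. \tag{9}$$
We use the local limit theorem for such sums, in its lattice or non-lattice form (Durrett 2019, Section 3.5). It gives a constant $J$ such that $\mathbb P[z\le S_n\le z+J]$ is $O(n^{-1/2})$ uniformly in all $z$, and $\Omega(n^{-1/2})$ uniformly in $|z|\le\sqrt n$.

From now on let $f(z)=e^{-\theta z}(1-\exp(-e^z))$. This function is positive and continuous, and $f(z)\le\min(e^{-\theta z},e^{(1-\theta)z})\le1$. Summing over intervals of length $J$ gives
$$\mathbb E[f(S_n+z)]=\Theta(n^{-1/2})\quad\text{uniformly for }|z|\le\sqrt n. \tag{10}$$

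For integers $|a|\le d^{1/4}$, define $Z_d(a)=\sum_{v\in V_d}w_vf(X_v+a)$. Condition on the tree down to level $k=\lceil d^{1/4}\rceil$, and group the terms by their ancestor on that level:
$$Z_d(a)=\sum_{u\in V_k}w_uZ^{(u)}.$$
The $Z^{(u)}$ are conditionally independent. Each is bounded by a copy of $W_{d-k}$, and by (9) has conditional mean $\mathbb E[f(S_{d-k}+z)]$ at $z=X_u+a$. Since $|X_u|\le k\ln\Delta$, (10) shows that the conditional mean of $Z_d(a)$ is $\Theta(W_kd^{-1/2})$.

The conditional variance is at most $C_0\sum_uw_u^2$, which has expectation at most $C_0\Lambda^{-k}$. By Chebyshev's inequality, $Z_d(a)$ differs from its conditional mean by more than $1/d$ with probability at most $C_0d^2\Lambda^{-k}$. This is summable over all $a$ and $d$. By the Borel–Cantelli lemma, almost surely $Z_d(a)=\Theta(d^{-1/2})$ uniformly in $a$.

For $\lambda=m^de^a$ we have $\lambda p_v=e^{X_v+a}$, and hence $N\psi(\lambda)=\lambda^\theta\Lambda^dZ_d(a)$. It follows that
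$$\psi(\lambda)=\Theta\left((\lambda/m^d)^\theta\rho^dd^{-1/2}\right).$$
Monotonicity of $\psi$ extends this to all $\lambda$ with $|\ln(\lambda/m^d)|\le d^{1/4}-1$. Put $\gamma=t^\theta\sqrt d\,\rho^{-d}$. Since $\ln t=O(\ln d)$, we obtain
$$\psi(xK)=\Theta(x^\theta/\gamma)\quad\text{uniformly for }1\le x\le d^{1/\theta}. \tag{11}$$

We can now evaluate $\Gamma$. We have $\gamma\to\infty$, and $\gamma=o(N)$ because $m\rho=m^\theta\Lambda>1$. Taking $x=2$ in (7) and (11) gives $\Gamma=\Omega(\gamma)$. For the reverse bound, there are three ranges:

- If $1<x\le d^{1/\theta}$, then $\ln x/\psi(xK)=O(\gamma x^{-\theta}\ln x)=O(\gamma)$.
- If $d^{1/\theta}\le x\le\Delta^{2d}$, then $\ln x=O(d)$, and $\psi(xK)=\Omega(d/\gamma)$ by monotonicity. The ratio is again $O(\gamma)$.
- If $x\ge\Delta^{2d}$, then $U(xK)\le1$ by (8).

With (7), this shows $\Gamma=\Theta(\gamma)$, and Theorem 3.3 completes the proof. ∎

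For example, if every vertex has four children, then $g^*_d=3d-2$ for $d\geq3$. If each vertex instead has one or seven children with equal probability, the mean is still four, but $g^*_d$ grows exponentially with base $1/\rho\approx1.098$.

This growth is not caused by a few unlucky goal sets. If $g=o(\gamma)$, then (5) and (11) give $F_g(K)\to1$. Hence $Kp(A)\to0$ in probability, and RRW is slower on all but a vanishing fraction of the goal sets.

## 5 Comparing BrFS and RRW When the Goal Level Is Unknown

A *restart policy* is a sequence of positive depth limits, one per walk. It may be random, but it is non-adaptive: it is independent of the goals and of the moves the walks make. We write $R$ for its runtime. All trees in this section have no dead ends.

Call a walk *long* if its limit is at least $d$. Given $A$, the number $Y$ of long walks needed is geometric with parameter $s=p(A)$. Consider a deterministic policy with infinitely many long walks. Let $\ell_k$ be the limit of the $k$-th one. If all the other walks come first and take $\tau$ steps in total, then
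$$\mathbb E[R\mid A]=1+d+\tau+\sum_{k\ge1}(1-s)^k\ell_k=1+d+\tau+\frac{1-s}s\,\mathbb E[\ell_Y\mid A]. \tag{12}$$
For constant branching, $N=b^d$, $M=(N-1)/(b-1)$, and $s=g/N$ for every $A$.

To beat BrFS, a policy need not try depth $j$ until it has used a small fraction of the time BrFS takes to get there. This suggests raising the limit slowly.

**Theorem 5.1.** *Consider a directed tree with constant branching factor $b\ge2$, and the policy that runs $\lceil b^j/j^2\rceil$ walks with limit $j$, for $j=1,2,\dots$ in turn. There is an absolute constant $d_0$ such that this policy wins whenever $d\ge d_0$ and*
$$g\ge(b-1)(d+\log_b d+3).$$

*Proof.* All estimates are uniform in $b$. First, $\tau\le d^2+\sum_{j=1}^{d-1}b^j/j$. Writing $i=d-j$, we have $d\le j(i+1)$, and so
$$\frac1j=\frac1d+\frac i{dj}\le\frac1d+\frac{i(i+1)}{d^2}.$$
Since $b^j\le2^{1-i}M$ and $M\ge2^d-1$, this yields
$$d+\tau\le M\left(1/d+O(1/d^2)\right). \tag{13}$$

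Next, for $j\ge d$, the event $\ell_Y>j$ requires all walks with limit $j$ to fail. Let $k=\lceil\log_b d\rceil$ and $j=d+k+i$ with $i\ge0$. Using $s\ge d/b^d$,
$$\mathbb P[\ell_Y>j]\le\exp(-sb^j/j^2)\le\exp\left(-2^i(d/j)^2\right).$$
The right side is at most $\exp(-2^i/(2+i)^2)$, which is summable in $i$, and it tends to $\exp(-2^i)$ as $d\to\infty$. Since $\sum_{i\ge0}\exp(-2^i)<0.53$, dominated convergence gives, for large $d$,
$$\mathbb E[\ell_Y]=d+\sum_{j\ge d}\mathbb P[\ell_Y>j]\le d+\log_b d+1.6.$$

Finally, $(1-s)/s\le(N-1)/g\le M/(d+\log_b d+3)$. Substituting these bounds and (13) into (12),
$$\mathbb E[R]\le1+M\left(1+\frac1d+O(1/d^2)-\frac{1.4}{d+\log_b d+3}\right).$$
For large $d$ this is at most $1+M\le\mathbb E[B]$. ∎

When $d\geq3$ is known, the crossover point is $(b-1)(d-1)+1$. Theorem 5.1 asks for about $(b-1)\log_b d$ more goals. We now show that this extra term is necessary, including its coefficient.

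**Theorem 5.2.** *Fix $b\ge2$ and any restart policy that does not depend on $d$ or $g$. On the directed tree with constant branching factor $b$, there are infinitely many $d$ for which the policy loses with every*
$$g\le(b-1)(d+\log_b d-10).$$

*Proof.* The idea is that winning at the levels just below level $d$ forces the policy to run walks that are too deep for level $d$.

Run the policy with no goals. A step is *useful for $j$* if it is among the first $j$ steps of a walk with limit at least $j$. Among the first $\lfloor T\rfloor$ steps, let $u_j(T)$ count those not useful for $j$, and let $c_j(T)$ count those arriving at level $j$. Both are non-decreasing in $T$, and
$$T-u_j(T)-j\le j\,c_j(T)\le T-u_j(T), \tag{14}$$
$$u_d(T)-u_d(T')\ge\sum_{j>d}\bigl(c_j(T)-c_j(T')\bigr)\qquad(T'\le T). \tag{15}$$
Line 14 holds because each arrival at level $j$ completes $j$ useful steps, and the current walk accounts for at most $j-1$ others. Line 15 holds because a step to a level greater than $d$ is not useful for $d$.

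Let $E$ be an independent exponential variable with mean $1$. Define $\hat u_j(T)=\mathbb E[u_j(TE)]$ and $\hat c_j(T)=\mathbb E[c_j(TE)]$, averaging also over the policy if it is random. These functions are non-decreasing and satisfy (14) and (15) as well. Write
$$z_d=\log_b d,\qquad P_d=\frac{b^d}{b-1},\qquad Q_d=P_d\left(1-\frac{2z_d}d\right).$$

Suppose the theorem is false. Then for every large $d$ the policy wins with some $g\le(b-1)(d+z_d-10)$. For this $g$, let $\mu=-d/\ln(1-s)$. Then $\mu\ge dN/g-d\ge Q_d$ for large $d$. By (14),
$$\mathbb E[R]-1=\int_0^\infty\mathbb E\left[(1-s)^{c_d(T)}\right]dT\ge\int_0^\infty e^{-T/\mu}\left(1+\frac{\mathbb E[u_d(T)]}\mu\right)dT=\mu+\hat u_d(\mu).$$
Since $\mathbb E[R]\le\mathbb E[B]\le P_d+N/g$, we conclude that for all large $d$,
$$\hat u_d(Q_d)\le P_d-\frac{(d-1)N}g+d\le P_d\,\frac{z_d-9}{d+z_d-10}+d\le(z_d-8)\frac{P_d}d. \tag{16}$$

We measure the steps wasted early in the run by
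$$a_d=1+\frac d{P_d}\,\hat u_d(P_d/z_d).$$
By (16), $1\le a_d\le z_d$ for large $d$. There are arbitrarily large $d$ with $a_j\le2a_d$ for all $d<j\le2d$. Otherwise there would be a sequence with $d_i<d_{i+1}\le2d_i$ along which $a_{d_i}$ grows exponentially in $i$, while $z_{d_i}=O(i)$. We let $d\to\infty$ through these values.

Let $r=\lfloor\log_b(d/a_d)\rfloor\le z_d$, and consider $j=d+k$ with $1\le k\le r$.

- If $b^k\ge z_j$, then $Q_d\le P_j/z_j$, so $\hat u_j(Q_d)\le a_jP_j/j\le2a_db^kP_d/d$.
- If $b^k<z_j$, then $Q_d\le Q_j$ and (16) give $\hat u_j(Q_d)\le z_{2d}^2P_d/d$.

Since $\sum_{k=1}^rb^k\le2d/a_d$, we get
$$\sum_{j=d+1}^{d+r}\hat u_j(Q_d)\le(4+o(1))P_d. \tag{17}$$

Now apply (15) with $T=Q_d$ and $T'=P_d/z_d$, keep the first $r$ terms, and bound them using (14):
$$\hat u_d(Q_d)\ge\hat u_d(P_d/z_d)+\sum_{j=d+1}^{d+r}\left(\frac{Q_d-\hat u_j(Q_d)-P_d/z_d}j-1\right).$$
Multiplying by $d/P_d$ and using (16) and (17) gives
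$$\begin{aligned}
z_d-8&\ge(a_d-1)+r\left(1-\frac{3z_d}d\right)-4-\frac r{z_d}-o(1)\\
&\ge a_d+r-6-o(1)\\
&\ge z_d-7-o(1).
\end{aligned}$$
The last line holds because $r>z_d-\log_b a_d-1$ and $a_d\ge\log_b a_d$. This is a contradiction. ∎

We turn to the Luby policy, whose limits are $1,1,2,1,1,2,4,\dots$. This sequence is a concatenation of blocks. Block $q$ lists, in increasing order, the powers of two that divide $q$.

**Theorem 5.3.** *Fix a constant branching factor $b\ge2$ and $\varepsilon\in(0,1)$. Let $H=2^{\lceil\log_2d\rceil}$ and*
$$g_{\mathcal L}=\tfrac12(b-1)(\log_2b)\,dH.$$
*For all large $d$, the Luby policy loses if $g\le(1-\varepsilon)g_{\mathcal L}$ and wins if $g\ge(1+\varepsilon)g_{\mathcal L}$.*

*Proof.* The first $q$ blocks contain $\lfloor q/2^i\rfloor$ walks with limit $2^i$. They therefore take $q\log_2q+O(q)$ steps, of which fewer than $2q$ are in the last block. The number of long walks among them is
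$$\sum_{i\ge0}\left\lfloor\frac q{2^iH}\right\rfloor=\frac{2q}H-O\bigl(\log(2+q/H)\bigr).$$
So the $k$-th long walk lies in a block $q$ with $kH/2\le q\le kH$ and $q=\frac H2(k+O(\log2k))$. It starts after $\frac H2(k\log_2k+O(k\log d))$ steps.

Jensen's inequality, applied to $Y$ and to its size-biased version, gives
$$\frac1s\log_2\frac1s\le\mathbb E[Y\log_2Y]\le\mathbb E[Y]\log_2\frac{\mathbb E[Y^2]}{\mathbb E[Y]}\le\frac1s\log_2\frac2s.$$
Uniformly for $g\le3g_{\mathcal L}$, it follows that
$$\mathbb E[R]=\frac{HN}{2g}\bigl(d\log_2b+O(\log d)\bigr)=(1+o(1))\frac{Mg_{\mathcal L}}g.$$
By (2), $M\le\mathbb E[B]\le M+o(Mg_{\mathcal L}/g)$. This proves the first claim, and shows that $\mathbb E[R]\le M$ at $g=\lceil(1+\varepsilon)g_{\mathcal L}\rceil$. The second claim follows because $\mathbb E[R]$ is non-increasing in $g$. ∎

Finally, constant branching and knowledge of $d$ can be dropped together.

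**Corollary 5.4.** *Let $\xi$ be as in Theorem 4.2, and fix $1<\alpha<m$. For almost every tree there are $c,C>0$ such that the following hold for all large $d$:*

1. *Every restart policy, even one chosen using $d$, loses if $g\le c\,d^{\theta+1/2}\rho^{-d}$.*
2. *The policy that runs $\lceil\alpha^j\rceil$ walks with limit $j$, for $j=1,2,\dots$ in turn, wins if $g\ge C\,d^{\theta+1/2}\rho^{-d}$.*

*Proof.* Every policy has $R\ge1+dY$, with equality for the constant limit $d$. The first claim is thus Theorem 4.2 with $t=d$.

For the second, $\tau=O(d\alpha^d)=o(M)$. Since $s\ge\Delta^{-d}$ for every $A$,
$$\mathbb E[\ell_Y\mid A]\le d+\sum_{j\ge d}\exp(-\alpha^j\Delta^{-d})=O(d).$$
By (12), $\mathbb E[R]\le o(M)+O(d)\,y(g)$. For $g\ge g^*_d$, Lemmas 3.1 and 3.2 give $y(g)\le(g^*_d/g)\,4M/d$. Hence $\mathbb E[R]\le M$ once $g/g^*_d$ exceeds a suitable constant. ∎

## 6 Discussion and Future Work

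The two assumptions behind (1) matter to very different degrees. On a tree with constant branching, ignorance of the goal level costs only a lower-order number of goals, provided the restart policy is chosen well. Irregular branching can make the crossover point exponential, and no non-adaptive choice of depth limits repairs this. The goal *density* at the crossover still tends to zero on the random trees of Theorem 4.2, since $m\rho>1$. That observation of Platnick and Valenzano therefore carries over to these trees.

Our sufficient conditions for RRW to win remain valid if further goals lie deeper than level $d$, because such goals can only stop RRW sooner. The lower bounds rely on their absence. We have not optimized the constants in Theorem 3.3 or computed $d_0$ in Theorem 5.1.

The closest earlier results are those of Platnick and Valenzano (2024) and Platnick et al. (2026), from which we take the model and the formula for BrFS. Line 3 extends their runtime formulas for RRW by averaging over the goal set. Orseau et al. (2018) give an upper bound for tree search with a variant of the Luby sequence, which implies an $O(d^2)$ crossover point for that variant when $b$ is fixed. Theorem 5.3 supplies matching asymptotics for the original sequence. The policy of Theorem 5.1 is a sampling analogue of iterative deepening (Korf 1985). It does not conflict with the logarithmic overhead that Luby, Sinclair, and Zuckerman (1993) proved unavoidable for universal policies, since it competes with BrFS rather than with the best fixed limit on every task.

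It is known that a random descent in a Galton–Watson tree concentrates on an exponentially small part of each level (Lyons, Pemantle, and Peres 1995). The number of vertices reached by many descents is the subject of the occupancy results cited in the proof of Theorem 4.2, and we claim no novelty for that method. Theorem 3.3 is what turns such coverage estimates into crossover points. Other expected-runtime analyses include those of Nakhost and Müller (2014) for random walk planning, Everitt and Hutter (2015) for BrFS and depth-first search, and Asai (2026) for greedy best-first search with noisy heuristics.

Theorem 3.3 does not cover walks that can visit the goal level after step $d$, as happens on graphs with cycles when $t>d$. It would also be useful to evaluate $\Gamma$ on random trees with dead ends, and to learn how much lookahead a biased walk needs to restore a polynomial crossover point.
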